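# Frozen Phantoms without Truncation: Self-Exploration and Global Optimality in Real-Time Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frozen phantom method of Krishnamurthy and Vázquez Abad estimates a policy gradient from one trajectory by waiting until an action that was not taken is played. Near a deterministic policy the waiting times diverge, so the existing analysis truncates the iterates. We determine what happens without truncation, for a per-step form of the algorithm on the sphere with constant step size $\epsilon$. The phantoms waiting for a neglected action solve a random Schrödinger equation at a band edge. As a result, the probability of that action grows exponentially at an explicit rate of order $\epsilon^{2/3}$, whether the action is good or bad. The exact gradient gives a rate of at most order $\epsilon$. We deduce that on every nondegenerate finite irreducible MDP the algorithm reaches the globally optimal policy, with no regularizer, critic, reset or forced exploration. The suboptimal action probabilities, divided by $\sqrt\epsilon$, then have independent Rayleigh limit laws, and this gives the exact asymptotic excess cost.

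## 1. Introduction

This paper studies what a weak derivative policy gradient algorithm does once its policy is nearly deterministic.

**Average cost MDP.** Let $S$ be a finite state space, $\mathcal U_i$ the finite set of actions in state $i$, and $\mathcal Z$ the set of pairs $z=(i,a)$ with $a\in\mathcal U_i$. At time $n$ the controller sees $X_n$, chooses $u_n$ and pays a bounded cost $c_n$. Given the past, the law of $(c_n,X_{n+1})$ depends only on $Z_n=(X_n,u_n)$. The mean costs $c(i,a)$ and transition probabilities $A_{ij}(a)$ are unknown, and the long-run average cost is to be minimized. The pair $z$ is *used* at time $n$ if $Z_n=z$.

**Objectives.** Krishnamurthy and Vázquez Abad [1] write the action probabilities as squared coordinates of a unit vector and estimate the gradient by *frozen phantoms*, a cut-and-paste construction (see also [2]). A phantom stands for an action that was not taken. It waits until the trajectory takes that action in the same state, and meanwhile collects the centred costs.

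An action of probability $\theta$ can thus have about $1/\theta$ phantoms waiting for it, each with weight of order $\sqrt\theta$. The resulting noise, of order $\theta^{-1/2}$, diverges at the deterministic policies, which is where the optimum of an unconstrained MDP lies. Proposition 1 of [1] therefore keeps the iterates away from the boundary, and a remark there argues informally that this has no practical effect. We ask: *what do the accumulated phantoms do when the truncation is removed?*

**Summary of main results.**

***1. Phantoms revive neglected actions.*** Consider a single state and ignore normalization. While an action is not played, the total weight $W$ of its phantoms satisfies
$$W(n+1)-2W(n)+W(n-1)=2\epsilon\,(c_n-b_n)\,W(n),$$
where $b_n$ is the baseline. This is the one-dimensional Anderson model at the edge of its spectrum, with the cost fluctuations as potential. Its solutions grow exponentially. Theorem 3 turns this into the exact asymptotic time until the action is tried.

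***2. Global optimality.*** From any initial policy whose probabilities are at least $e^{-\Lambda}$, the algorithm reaches the global optimum within $\epsilon^{-5/4}+O(\Lambda\epsilon^{-2/3})$ steps (Theorem 1). After a change of the MDP it finds the new optimum within $\epsilon^{-5/4}$ steps (Corollary 1).

***3. The exact price.*** The phantoms keep each suboptimal action at a probability of order $\sqrt\epsilon$. Theorem 2 gives the joint limit law and the leading constant of the excess cost.

**Context. The mean ODE versus the boundary.** Every deterministic policy is an equilibrium of the mean ODE. Weak convergence to that ODE therefore cannot say whether, or how fast, a bad one is left. The results above come from two scales that the ODE does not see, namely probabilities of order $\epsilon^{1/2}$ and probabilities below $\epsilon^{2/3}$.

## 2. Problem Formulation and Discussion

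### 2.1 Policies on the Sphere

A policy is given by unit vectors $\lambda_i\in\mathbb R^{\mathcal U_i}$, and plays $a$ in state $i$ with probability $\theta_{ia}=\lambda_{ia}^2$. Let $\mu(\theta)$ be its stationary state distribution, $C(\theta)$ its average cost, and $h$ its relative value function with $\mu$-mean zero. Put
$$q_{ia}=c(i,a)-C+\sum_jA_{ij}(a)h(j)-h(i),\qquad g_{ia}=\mu_iq_{ia}.$$
The Poisson equation reads $\sum_a\theta_{ia}q_{ia}=0$. Let $\sigma^2(\theta)$ be the stationary variance of $c_0-C+h(X_1)-h(X_0)$, which is the asymptotic variance of the cost.

**Assumption 1.** (i) Every deterministic policy makes $\{X_n\}$ irreducible. (ii) Deterministic policies that differ in exactly one state have different average costs. (iii) $\sigma(v)>0$ for every deterministic policy $v$.

By (i), the quantities $\mu,C,h,g,\sigma^2$ are smooth on the compact set of policies. Averaging $q(\theta)$ under the stationary law of another policy $\theta'$ gives
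$$C(\theta')-C(\theta)=\sum_{i,a}\mu_i(\theta')\,\theta'_{ia}\,q_{ia}(\theta).\tag{1}$$
In particular $g$ is the gradient of $C$ along the set of policies.

Call $z$ *rare* for a deterministic policy $v$ if $v$ does not use it. By (1) and (ii), $g_z(v)\ne0$ for rare $z$. Hence the optimal policy $v^*$ is unique, and $g_z(v^*)>0$ on the set $\mathcal Z^*$ of its rare pairs. If $\sigma(\theta)=0$, then $\sigma(v)=0$ for every deterministic $v$ supported by $\theta$. So $\sigma$ is bounded away from zero.

### 2.2 User's Guide

Write $\mathcal N(x)=x/\|x\|$, with $\mathcal N(0)$ an arbitrary unit vector. Set $\delta=\epsilon^{8/9}$.

*Step 0.* Choose $\lambda(0)$ with no zero coordinate, and $b_0$ in a fixed bounded set. Set $W(-1)=0$.

*Step 1. Act.* Draw $u_n$ from $\theta_{X_n}(n)$ and observe $c_n$.

*Step 2. Update the phantoms.* For every $z=(i,a)$,
$$W_z(n)=\bigl(W_z(n-1)+2\lambda_z(n)\mathbf 1_{\{X_n=i\}}\bigr)\,\mathbf 1_{\{Z_n\ne z\}}.\tag{2}$$

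*Step 3. Update the policy and the baseline.* For every state $i$,
$$\lambda_i(n+1)=\mathcal N\bigl(\lambda_i(n)+\epsilon(c_n-b_n)W_i(n)\bigr),\qquad b_{n+1}=b_n+\delta(c_n-b_n).\tag{3}$$

**Remark.** One phantom is launched for each action not taken, and $W_z$ is the total weight waiting for $z$. Suppose there are two actions and that $\lambda_i=(\cos\alpha,\sin\alpha)$ and $b$ are held fixed. Then, up to end effects, the time average of the tangential component of $-(c_n-b)W_i(n)$ is the estimator of [1, Theorem 3]. For more actions we work on the sphere itself rather than in angles.

Three choices are part of the algorithm analysed here. A phantom keeps its birth weight. The baseline is subtracted at each step rather than at the phantom's death. The baseline is a running average, as in [3]. We do not treat the average constraints of [1].

### 2.3 Main Theorems

Fix any $\beta>5/4$ and let $T=\epsilon^{-\beta}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\epsilon^d)$ for every $d$, uniformly in the initial condition. Put $\Lambda_z=\log(1/\theta_z(0))$ and $\Lambda=\max_z\Lambda_z$. Assumption 1 is in force throughout.

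**Theorem 1.** *There is a constant $K_0$, depending only on the MDP, with the following property. Let $T_0=\epsilon^{-5/4}+K_0\Lambda\epsilon^{-2/3}$. Then w.o.p.*
$$\theta_z(n)\le\epsilon^{2/5}\qquad\text{for all }z\in\mathcal Z^*\text{ and all }T_0\le n\le T.$$

**Theorem 2.** *Let $I\subset[T_0,T]$ be an interval of length at least $\epsilon^{-6/5}$, and evaluate $g$ and $\sigma$ at $v^*$. As $\epsilon\to0$, the empirical law over $n\in I$ of $(\theta_z(n)/\sqrt\epsilon)_{z\in\mathcal Z^*}$ converges weakly, in probability, to that of independent variables $y_z$ with*
$$\mathbb P(y_z>y)=\exp\Bigl(-\frac{g_zy^2}{4\sigma^2}\Bigr).$$
*Moreover, in probability,*
$$\frac1{\sqrt\epsilon}\Bigl(\frac1{|I|}\sum_{n\in I}c_n-C(v^*)\Bigr)\longrightarrow\sqrt\pi\,\sigma\sum_{z\in\mathcal Z^*}\sqrt{g_z}.$$

Define
$$\gamma_0=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}\approx0.289,\qquad\gamma_i(v)=\gamma_0\,\bigl(2\mu_i(v)\sigma(v)\bigr)^{2/3}.$$

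**Theorem 3.** *Let $z=(i,a)$ satisfy $\epsilon^{-3/5}\le\Lambda_z\le\epsilon^{-\beta}$, and let all other initial probabilities be at least $\epsilon$. Let $v$ be the best deterministic policy that does not use $z$. Then w.o.p. the first use of $z$ occurs at time*
$$(1+o(1))\,\frac{\Lambda_z}{2\gamma_i(v)\,\epsilon^{2/3}}.$$

**Remark.** The cost and transitions of $z$ do not enter this formula. A method that changes $\log\theta_z$ by $O(\epsilon)$ per step needs at least order $\Lambda_z/\epsilon$ steps. This applies to exact gradient descent on the sphere, and to softmax policies with any bounded gradient estimate.

**Corollary 1.** *Suppose that at a fixed time $n_0\in[T_0,T]$ the costs and transitions are replaced by others satisfying Assumption 1. Then Theorems 1 and 2 hold for the new MDP, with time counted from $n_0$ and with $T_0=\epsilon^{-5/4}$.*

### 2.4 Other Approaches in the Literature

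For frozen phantoms, [1] proves convergence of the truncated iterates to an ODE. The later weak derivative algorithm of [4] uses a simulator and converges to stationary points.

Global convergence of policy gradient is known with exact gradients, both on the sphere [5] and for average cost [6]. For unregularized stochastic softmax gradients it is known in bandits [7] and episodic MDPs [8]. On a single continuing trajectory, the policy method of [9] clips the probabilities and estimates action values, while [10] assumes bounded scores and a uniformly nondegenerate Fisher matrix. Theorem 1 needs no exact gradients, resets, clipping or condition of that kind. On the other hand, [9] covers more MDPs and [10] has a better regret rate. We do not claim optimal sample complexity.

The closest idea is that of Garg et al. [11]. They design a softmax estimator whose noise does not vanish at saturated policies, so that the logits perform a random walk. The noise studied here is multiplicative and produces exponential growth.

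The constant $\gamma_0$ is the band-edge constant of Derrida and Gardner [12], and the exponent $2/3$ for nilpotent linear systems appears in [13]. We use Khasminskii's device of a logarithm with an angular correction [14], and Poisson equation corrections as in [15]. In our setting the potential depends on the evolving policy and baseline, and the phantoms are repeatedly killed.

## 3. Block Estimates for the Untruncated Algorithm

**Notation.** Put
$$\ell=\log(1/\epsilon),\qquad\omega=e^{\sqrt\ell},\qquad N=\lceil\epsilon^{-2/3}\rceil,\qquad w=\omega\sqrt N.$$
Thus $\omega$ exceeds every power of $\ell$ and is smaller than every positive power of $1/\epsilon$. The letters $K$ and $k$ denote large and small positive constants. Both $U\lesssim V$ and $U=\tilde O(V)$ mean $|U|\le\omega^KV$.

For $I=[n_1,n_2)$ write $\Delta_Ix=x(n_2)-x(n_1)$, and let $\operatorname{osc}_I$ and $\operatorname{TV}_I$ denote oscillation and total variation. Also $\Delta x_n=x_{n+1}-x_n$. A *block* is an interval of length $\lesssim N$. All estimates below hold for small $\epsilon$, w.o.p., simultaneously for all intervals in $[0,2T]$. Union bounds over polynomially many choices are made without comment.

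The expectation $\mathbb E_n$ conditions on the history up to and including $X_n$, and *predictable* refers to this history. With $h,q,g$ evaluated at $\theta(n)$, put
$$e_n=C(\theta(n))-b_n,\qquad D_n=c_n-C(\theta(n))+h(X_{n+1})-h(X_n).$$
Both are bounded and $\mathbb E_nD_n=0$. Given also $u_n$, the mean of $D_n$ is $q_{Z_n}$.

### 3.1 Concentration and Averaging

**Lemma 1.**

(a) *If martingale differences satisfy $|m_n|\le\bar m_n\le\epsilon^{-K}$ with $\bar m_n$ predictable, then*
$$\Bigl|\sum_Im_n\Bigr|\le\ell^K\Bigl[\Bigl(\sum_I\mathbb E_nm_n^2\Bigr)^{1/2}+\max_I\bar m_n+\epsilon\Bigr].$$

(b) *Every state is visited in any $\ell^3$ consecutive steps.*

(c) *For $z=(i,a)$, the number of uses of $z$ in $I$ and the sum $\sum_I\mathbf 1_{\{X_n=i\}}\theta_z(n)$ are each at most twice the other plus $\ell^K$. No pair is used while its probability is below $e^{-\ell^2}$.*

(d) *Let $(\psi_n,\bar\psi)$ be one of $(\mathbf 1_{\{X_n=i\}},\mu_i)$, $(c_n,C)$, $(D_n^2,\sigma^2)$. If $F_n$ is predictable and $|F_n|\le\epsilon^{-K}$, then*
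$$\Bigl|\sum_IF_n\bigl(\psi_n-\bar\psi(\theta(n))\bigr)\Bigr|\le\ell^K\Bigl[\epsilon+\Bigl(\sum_IF_n^2\Bigr)^{1/2}\Bigr]+K\operatorname{TV}_IF+K\sum_I|F_n|\,\|\Delta\theta(n)\|.$$

**Proof.** (a) We use Freedman's inequality [16]. For martingale differences bounded by $a$, the probability that a partial sum exceeds $x$ while its conditional variances sum to at most $V$ is at most $\exp(-x^2/(2V+2ax))$. Apply this to $\pm m_n\mathbf 1_{\{\bar m_n\le a\}}$ with $x=\ell^2(\sqrt V+a)$, for dyadic $a$ and $\sqrt V$ in $[\epsilon,\epsilon^{-K}]$.

(b) Starting from $\{i\}$, repeatedly adjoin the states from which every action enters the current set with positive probability. This exhausts $S$, since otherwise a deterministic policy would keep the complement closed. So under any control, $i$ is hit within $|S|$ steps with probability at least $k$.

(c) The first claim follows from (a), and the second from a union bound.

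(d) The Poisson equation gives a function $\phi$, smooth in $\theta$, with
$$\mathbb E_n\psi_n-\bar\psi(\theta(n))=\phi(X_n,\theta(n))-\mathbb E_n\phi(X_{n+1},\theta(n)).$$
Apply (a) to the martingale terms and sum the rest by parts. ∎

### 3.2 Removing the Markovian Noise

Let $\tau$ be the first time at which some $|W_z|$ exceeds $w$. For a state $i$, put $H_n=h(X_n)-h(i)$ and define the predictable vector
$$x_i(n)=\mathcal N\bigl(\lambda_i(n)+\epsilon H_nW_i(n-1)\bigr).$$
At visits to $i$ we have $H_n=0$, so $x_i=\lambda_i$. At other times $W_i(n)=W_i(n-1)$. Hence $W_i(n-1)$ may be replaced by $W_i(n)$ in this definition. Put
$$Y_z(n)=2x_z(n)W_z(n),\qquad\eta_n=\epsilon(1+\|Y(n)\|).$$

Let $n<\tau$. Let $\kappa_1$ and $\kappa_2$ be the norms divided out in (3) and in the definition of $x_i(n)$. Substitution gives
$$x_i(n+1)=\mathcal N\bigl(x_i(n)+\epsilon\zeta_nW_i(n)\bigr),\qquad\zeta_n=\frac{c_n-b_n+\kappa_1H_{n+1}-H_n}{\kappa_2}.\tag{4}$$
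Since $\epsilon w^2=o(1)$, all three normalizing factors are $1+O(\eta_n)$. Therefore
$$|\zeta_n-D_n-e_n|+\|\Delta\theta(n)\|+|x_z(n)^2-\theta_z(n)|\le K\eta_n\lesssim\epsilon^{2/3},\qquad\|\Delta x_i(n)\|\le K\epsilon w.\tag{5}$$

For $z=(i,a)$, equation (2) gives
$$G_n:=\mathbb E_n[W_z(n)-W_z(n-1)]=\mathbf 1_{\{X_n=i\}}\bigl[2x_z-x_z^2(W_z(n-1)+2x_z)\bigr].$$
At a visit to $i$ we have $\mathbb E_n[D_n\mathbf 1_{\{u_n\ne a\}}]=-\theta_zq_z$. It follows that, at all times,
$$\mathbb E_n[W_z(n)D_n]=q_z\bigl(G_n-2x_z\mathbf 1_{\{X_n=i\}}\bigr).\tag{6}$$
Finally, let $d_z(n)=Y_z(n)D_n-\mathbb E_n[Y_z(n)D_n]$.

**Lemma 2.** *Let $J\subset[0,\tau)$ be a block, $\bar e=\max_J|e_n|$ and $\bar x=\max_J|x_z|$.*

(a) *If $z$ is not used in $J$, then $\sum_Jx_z^2\le\ell^K$. In all cases $\sum_JY_z^2\lesssim N$. For every $I\subset[0,\tau)$, $\sum_Id_z\lesssim(|I|+N)^{1/2}$.*

(b) $\operatorname{osc}_Jx_z\lesssim\epsilon^{2/3}(|J|^{1/2}+|J|\bar e)$.

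(c) *With $\mathcal E=\bar x(\epsilon^{1/3}+\bar e)+\epsilon$,*
$$\Delta_Jx_z^2=\epsilon\sum_J\bigl[-4\theta_zg_z+Y_ze+d_z+\epsilon W_z^2\zeta^2\bigr]+\tilde O(\epsilon N\mathcal E).\tag{7}$$

(d) $\operatorname{osc}_J\theta_z\le K\epsilon\sum_J\theta_z+\tilde O(\epsilon^{2/3}+\epsilon^{1/3}\bar e)$, *and* $\Delta_Jb=\delta\sum_J(D_n+e_n)+O(\delta)$.

**Proof.** (a) Lemma 1(c) bounds the sum of $x_z^2$ over visits to $i$. Between visits $x_z$ moves by at most $K\ell^3\epsilon w$, and $|J|(\ell^3\epsilon w)^2=o(1)$. This proves the first claim.

Now cut $J$ at the uses of $z$, where $Y_z=0$. On the first piece $W_z^2\le w^2$. On a later piece of length $\nu$, Cauchy–Schwarz gives $W_z^2\le\ell^K\nu$. Summing over pieces gives $\sum_JY_z^2\lesssim N$. Hence
$$\sum_J\eta_n\lesssim\epsilon\sqrt{|J|N},\qquad\sum_J\eta_n^2\lesssim\epsilon^2N.\tag{8}$$
The predictable quantity $\bar Y_n=2|x_z(n)|(|W_z(n-1)|+2)$ satisfies $|Y_z(n)|\le\bar Y_n\le|Y_z(n-1)|+5$. So $\sum_J\bar Y_n^2\lesssim N$, and Lemma 1(a) gives the last claim.

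(b) By (4) and (5), $\Delta x_z=\epsilon W_z(D+e)+O(\eta)$. The martingale part of $\sum W_zD$ is $\tilde O(w\sqrt{|J|})$. By (6) the conditional means are $O(\bar Y_n)$, so their sum is $\tilde O(\sqrt{|J|N})$. Now use (8).

(c) The martingale difference $W_z(n)-W_z(n-1)-G_n$ is bounded by $w+2$ and has conditional variance at most $\bar Y_n^2$. Hence $\sum_JG_n\lesssim\sqrt N$. Also $|G_n|\le\bar x(2+\bar Y_n)$, and $\operatorname{osc}_J(x_zq_z)\lesssim\epsilon^{1/3}+\bar e$ by (b) and (8). Freezing $x_zq_z$ at its initial value therefore gives $\sum_Jx_zq_zG_n\lesssim N\mathcal E$. By (6) and Lemma 1(d) with $F=x_z^2q_z$,
$$\sum_J\mathbb E_n[Y_zD_n]=-4\sum_J\theta_zg_z+\tilde O(N\mathcal E).$$

Put $U_z=\epsilon\zeta Y_z+\epsilon^2\zeta^2W_z^2$, which is $O(\eta)$. By the last display, (5) and (8), $\sum_JU_z$ equals the right side of (7). By (4),
$$\Delta x_z^2=U_z-x_z^2\sum_{a'}U_{ia'}+O(\eta^2).$$
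In the middle term, freezing $x_z^2$ over $J$ costs $\tilde O(\epsilon N\mathcal E)$. In $\sum_{a'}\sum_JU_{ia'}$ the terms $\theta g$ cancel, and the rest is $\tilde O(\epsilon N(\epsilon^{1/3}+\bar e))$. So the middle term is within the stated error.

(d) The first claim follows from (7) on subblocks. For the second, $c_n-b_n=D_n+e_n+h(X_n)-h(X_{n+1})$, and the last two terms sum to $O(1+\sum_J\eta_n)=O(1)$. ∎

### 3.3 The Weight of the Living Phantoms

The next lemma takes the place of truncation. A large weight would shake $x_z$ so strongly that $z$ would be used, which kills the phantoms.

**Lemma 3.** $\tau>2T$.

**Proof.** Suppose $\tau\le2T$ and $|W_z(\tau)|>w$, and drop the index $z$. By Lemma 1(c) and Cauchy–Schwarz, $W$ changes by at most $\ell^K\sqrt N=o(w)$ during $2N$ steps without a use of $z$. Hence $\tau>N$, the pair $z$ is not used in $J=[\tau-N,\tau)$, and $W(n-1)$ has constant sign and modulus $(1+o(1))w$ on $J$. Lemma 2(a) gives $\sum_Jx_n^2\le\ell^K$. By (4) and (5),
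$$\Delta x_n=\epsilon W(n-1)(D_n+e_n+r_n),\qquad|r_n|\le K\eta_n+K|x_n|(1+\|Y(n)\|)/w,$$
so that $\sum_J|r_n|\lesssim1$.

Choose $n_1$ and $n_2$ in the first and last thirds of $J$ at which $|x|\le\ell^KN^{-1/2}$, and let $J'=[n_1,n_2)$. Summing $\Delta x_n$ and using Lemma 1(a) gives
$$\Bigl|\sum_{J'}W(n-1)e_n\Bigr|\le\ell^Kw\sqrt N.$$
By Lemma 2(d), $\operatorname{osc}_Je\le K\epsilon^{1/3}+o(\bar e)$. So either $\bar e=O(\epsilon^{1/3})$, or $e$ has constant sign and modulus at least $\bar e/2$ on $J$. In both cases $\bar e\le\ell^KN^{-1/2}$. Lemma 2(b) then gives $\bar x\lesssim\epsilon^{1/3}$.

These bounds, with Lemma 1(a) applied to $x_nW(n-1)D_n$, yield
$$\sum_{J'}(\Delta x_n)^2=\Delta_{J'}x^2-2\sum_{J'}x_n\Delta x_n\le\ell^K(N^{-1}+\epsilon w).$$
By Lemma 1(d), $\sum_{J'}D_n^2\ge kN$, so the left side is at least $k\epsilon^2w^2N$. Since $\epsilon w\sim\omega/N$, we obtain $\omega\le\ell^K$, a contradiction. ∎

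Lemma 2 therefore applies to all blocks.

## 4. The Mean Dynamics and Quiet Intervals

Let $\rho_n$ be the distance from $\theta(n)$ to the nearest deterministic policy, and let $N_b=\lceil\ell/\delta\rceil$.

**Lemma 4.** *For $n\ge N_b$,*
$$|e_n|\lesssim\epsilon^{1/9}\Bigl(\epsilon^{1/3}+\max_{[n-N_b,\,n]}(\rho+|e|)\Bigr).$$

**Proof.** Up to $O(\epsilon)$, $b_n$ is the sum of the last $N_b$ costs with weights $\delta(1-\delta)^j$. Lemma 1(d) replaces each cost by the current value of $C$, with total error $\tilde O(\sqrt\delta)=\tilde O(\epsilon^{4/9})$. It remains to bound the oscillation of $\theta$ over these steps. Sum (7), using $|\theta_zg_z|\le K\rho$, $\epsilon W_z^2\lesssim\epsilon^{1/3}$ and $\epsilon N_b\lesssim\epsilon^{1/9}$. ∎

In particular $|e_n|\lesssim\epsilon^{1/9}$ for $n\ge N_b$, and hence
$$\sum_I|e_n|\lesssim\epsilon^{-8/9}\qquad\text{whenever }|I|\lesssim1/\epsilon.\tag{9}$$

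Call an interval *quiet at $v$* if, throughout it, $|e_n|\lesssim\epsilon^{4/9}$ and $\theta_z\le\epsilon^{2/5}$ for every pair $z$ that is rare for $v$.

**Lemma 5.** *All but $K\ell/\epsilon$ steps of $[0,2T]$ are covered by disjoint quiet intervals, whose number is bounded in terms of the MDP alone. If one of them is at $v^*$, it is the last.*

**Proof.** *Step 1.* Divide time into epochs of length $\lceil1/\epsilon\rceil$. By (7), Lemma 4 and Gronwall's inequality, on each epoch $\theta$ stays within $o(1)$ of a unit-time solution of
$$\dot\theta_z=-4\theta_zg_z(\theta),\qquad\text{along which}\qquad\dot C=-4\sum_z\theta_zg_z^2.$$
If $\dot C=0$ at $\theta$, then by (1) all deterministic policies supported by $\theta$ have the same cost. By Assumption 1(ii), $\theta$ is then deterministic.

Choose small, well separated neighbourhoods of the deterministic policies $v$, on which $g_z/g_z(v)\in[1/2,2]$ for all rare $z$. Call an epoch *active* if $\theta$ is outside their union at some time in it. By compactness, an active epoch lowers $C$ by at least a constant $k_0>0$.

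Let $\mathcal B\subset\mathbb R$ be an open neighbourhood of the finite set $\{C(v)\}$, of total length below $k_0/2$. An epoch can raise $C$ only by $o(1)$, and only if it starts within $o(1)$ of a deterministic policy. So the values of $C$ at the ends of epochs never cross a level outside $\mathcal B$ upwards. Each active epoch crosses downwards a set of such levels of measure at least $k_0/2$. Hence the number of active epochs is bounded, and none occurs after $C$ has come within $o(1)$ of $C(v^*)$.

*Step 2.* On a stretch between active epochs, $\theta$ stays near one $v$. We claim for $j=0,\dots,4$ that, after removing $K\ell/\epsilon$ steps at each end, $|e|\le K\epsilon^{j/10}$ and $\theta_z\le\epsilon^{j/10}$ for rare $z$. This is trivial for $j=0$.

Assume the claim for some $j\le3$. After $N_b$ further steps, Lemma 4 gives $|e|\lesssim\epsilon^{j/10+1/9}$. Suppose $\vartheta=\theta_z(n)\ge\epsilon^{(j+1)/10}$. Let $I$ be an interval adjacent to $n$, of length at most $1/\epsilon$, on which $\theta_z\in[\vartheta/2,2\vartheta]$. There $W_z^2\le KY_z^2/\vartheta$, so (7) gives
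$$\Delta_I\theta_z+4\epsilon\sum_I\theta_zg_z\lesssim\epsilon^{j/10+1/9}+\epsilon^{1/2}+\epsilon/\vartheta+\epsilon^{1/3}\sqrt\vartheta.$$
The right side is smaller than $\vartheta$ by a power of $\epsilon$. Hence over $k/\epsilon$ steps $\theta_z$ stays in this range and grows by a fixed factor. The growth is forwards in time if $g_z(v)<0$ and backwards if $g_z(v)>0$. As $\theta_z\le1$, this cannot be repeated $K\ell$ times. So $n$ is within $K\ell/\epsilon$ of an end of the stretch, which proves the claim.

After the case $j=4$, one more use of Lemma 4 gives $|e|\lesssim\epsilon^{4/9}$. ∎

## 5. Revival of a Neglected Action

The following lemma is proved in the Appendix.

**Lemma 6.** *For $\mu,\sigma>0$ there is a smooth function $\Psi$ on $\mathbb R^2\setminus\{0\}$ with $\Psi(tp)=\Psi(p)+\log|t|$ and*
$$2\mu\,p_2\,\partial_1\Psi+\tfrac12\sigma^2p_1^2\,\partial_2^2\Psi=\gamma_0(2\mu\sigma)^{2/3}.$$

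For $z=(i,a)$ define the predictable vector
$$p_z(n)=\bigl(\epsilon^{2/3}W_z(n-1),\;x_z(n)\bigr).$$
By Lemma 3, $|p_z|\le2$. Initially $|p_z|=e^{-\Lambda_z/2}$. Just after a use of $z$ we have $|p_z|\ge e^{-\ell^2}$, by (2), (4) and Lemma 1(c).

**Lemma 7.** *Suppose $z$ is not used in $I$.*

(a) *If $I$ is quiet at $v$, then $\Delta_I\log|p_z|=(\gamma_i(v)+o(1))\,\epsilon^{2/3}|I|+\tilde O(1)$.*

(b) *If $|I|\lesssim1/\epsilon$, then $\Delta_I\log|p_z|=\tilde O(\epsilon^{-5/9})$.*

**Proof.** Write $p_z=p=(p_1,p_2)$. By (2), (4) and (5),
$$\Delta p=\bigl(2\epsilon^{2/3}p_2\mathbf 1_{\{X_n=i\}},\;\epsilon^{1/3}p_1D_n\bigr)+O\bigl(|p|(\epsilon^{1/3}|e_n|+\eta_n)\bigr).$$
In particular $|\Delta p|\le K\epsilon^{1/3}|p|$, so $p$ never vanishes. Take $\Psi$ for the parameters $\mu_i(v),\sigma(v)$, with $v$ arbitrary in case (b). Its derivatives of order $j\ge1$ are $O(|p|^{-j})$. Taylor's formula gives
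$$\Delta\Psi=\epsilon^{1/3}p_1\partial_2\Psi\,D_n+\epsilon^{2/3}\bigl(2p_2\partial_1\Psi\,\mathbf 1_{\{X_n=i\}}+\tfrac12p_1^2\partial_2^2\Psi\,D_n^2\bigr)+O(\epsilon^{1/3}|e_n|+\eta_n).$$
The three coefficients are predictable, bounded and homogeneous of degree zero. They change by $O(\epsilon^{1/3})$ per step. By Lemma 1(a), Lemma 1(d), Lemma 6 and (8),
$$\Delta_I\Psi=\gamma_i(v)\epsilon^{2/3}|I|+O\Bigl(\sum_I\bigl(\epsilon^{2/3}\|\theta(n)-v\|+\epsilon^{1/3}|e_n|\bigr)\Bigr)+\tilde O\bigl(1+\epsilon^{1/3}|I|^{1/2}+\epsilon|I|\bigr).$$
The function $\Psi-\log|p|$ is bounded. In case (a), $\epsilon^{1/3}|e_n|\lesssim\epsilon^{7/9}$, and the square root term is $o(\epsilon^{2/3}|I|)+\tilde O(1)$. In case (b), use (9). ∎

A *wait* of $z$ is a maximal interval without a use of $z$. Lemmas 5 and 7, with the bounds on $|p_z|$ above, have two consequences.

**(W1)** Every wait of $z$ is shorter than $L_z=K\Lambda_z\epsilon^{-2/3}+\tilde O(\epsilon^{-11/9})$, where $K$ depends only on the MDP.

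**(W2)** A wait that follows a use inside a quiet interval spends $\lesssim N$ steps in that interval.

Say that $z$ is *settled* on the part of a quiet interval that follows its first use there. By (W2) we can fix $B$ with $N\le B\lesssim N$ such that any $B$ consecutive settled steps contain at least $\omega$ uses of $z$.

## 6. The Boundary Layer and Proofs of the Main Theorems

### 6.1 Drift and Variance at Scale $\sqrt\epsilon$

Consider a quiet interval at $v$, and now write $g_z$ and $\sigma$ for the values at $v$. For rare $z$ put
$$y_z=\frac{\theta_z}{\sqrt\epsilon},\qquad\hat y_z=\frac{x_z^2-4(\epsilon/\delta)(b-C(v))}{\sqrt\epsilon}.$$
Since $|b-C(v)|\le K\epsilon^{2/5}$, we have $\hat y_z-y_z\lesssim\epsilon^{1/90}$. The correction removes the part of the noise that the baseline cancels.

For a block $J=[n_0,n_0+B)$ put $t=\epsilon B$, and define $V_z$ by
$$\Delta_J\hat y_z=tV_z+M_z,\qquad M_z=\sqrt\epsilon\sum_J(d_z-4D).\tag{10}$$

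**Lemma 8.** *Let $z$ be rare and settled on $J$. Put $\vartheta=\theta_z(n_0)$ and $y=\vartheta/\sqrt\epsilon$. Then $tV_z$ and $M_z$ are $\tilde O(\epsilon^{1/6})$, and the following hold uniformly.*

(a) *If $\vartheta\ge\epsilon^{5/8}$, then $V_z=8\sigma^2/y-4g_zy+o(y+1/y)$.*

(b) *If $\vartheta<\epsilon^{5/8}$, then $V_z\ge\epsilon^{-1/13}$.*

(c) *If $z$ and $z'$ are both as in (a), then $B^{-1}\sum_J(d_z-4D)(d_{z'}-4D)=16\sigma^2\mathbf 1_{\{z=z'\}}+o(1)$.*

**Proof.** Write $\langle\cdot\rangle$ for the average over $J$, and drop the index $z$. On quiet blocks, Lemma 2(d) gives
$$\operatorname{osc}\theta\lesssim\epsilon^{2/3},\qquad\operatorname{osc}e\lesssim\epsilon^{5/9}.\tag{11}$$
Each increase of $W^2$ is at most $2|Y|$, so $\operatorname{TV}_JW^2\lesssim N$. Since $\zeta^2=D^2+o(1)$, Lemma 1(d) with $F_n=W(n-1)^2$ gives
$$\langle W^2\zeta^2\rangle=(\sigma^2+o(1))\langle W^2\rangle+\tilde O(\epsilon^{-1/3}).$$
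Insert this, (7) and Lemma 2(d) in (10):
$$V=-(4g+o(1))y+\frac{\langle(Y-4)e\rangle}{\sqrt\epsilon}+(\sigma^2+o(1))\sqrt\epsilon\,\langle W^2\rangle+\tilde O(\epsilon^{1/12}\sqrt y+\epsilon^{1/6}).\tag{12}$$
The second term is $\tilde O(\epsilon^{-1/18})$, the third is $\tilde O(\epsilon^{-1/6})$, and $y\le\epsilon^{-1/10}$. With Lemma 2(a), this proves the size bounds.

(a) Put $\chi=\epsilon^{1/3}\vartheta^{-1/2}=\epsilon^{1/12}y^{-1/2}$, so that $\epsilon^{1/3}\le\chi\le\epsilon^{1/48}$. By (W2) and (11), we have $\theta_z=\vartheta(1+\tilde O(\chi))$ from the last use of $z$ before $J$ to the end of $J$. By (5), $x_z$ keeps its sign there.

Let $R_n$ be $\vartheta$ times the number of phantoms waiting for $z$ after step $n$. Lemma 1(c) gives $R_n\lesssim1$. Hence
$$Y=4R+\tilde O(\chi),\qquad\vartheta W^2=4R^2+\tilde O(\chi).$$
At a visit to $i$, $R$ is reset to zero with probability $\theta_z$ and otherwise increases by $\vartheta$. So for $j=1,2$,
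$$\mathbb E_n[R_n^j-R_{n-1}^j]=\vartheta\,\mathbf 1_{\{X_n=i\}}\bigl(jR_{n-1}^{j-1}-R_{n-1}^j+\tilde O(\chi)\bigr),$$
and the conditional variance is $\tilde O(\vartheta)$. By Lemma 1(a), the left side sums over $J$ to $\tilde O(\sqrt{B\vartheta})$. Divide by $B\vartheta$. Since $\operatorname{TV}_JR^j\lesssim B\vartheta$, Lemma 1(d) replaces the indicator by $\mu_i(v)$ with error $\tilde O(\chi)$. Therefore
$$\langle R\rangle=1+\tilde O(\chi),\qquad\langle R^2\rangle=2+\tilde O(\chi).$$
It follows that $\sqrt\epsilon\langle W^2\rangle=(8+o(1))/y$. Freezing $e$ by (11),
$$\frac{\langle(Y-4)e\rangle}{\sqrt\epsilon}\lesssim\frac{\chi\epsilon^{4/9}+\epsilon^{5/9}}{\sqrt\epsilon}=\epsilon^{1/36}y^{-1/2}+\epsilon^{1/18}.$$
Now (12) gives (a).

(b) The block contains at least $\omega$ uses of $z$. By Lemma 1(c), $|x_z|\ge B^{-1/2}$ at some time in $J$. By Lemma 2(b), $x_z$ keeps its sign and has modulus at least $B^{-1/2}/2$ on a subblock $J'$ of length $\gtrsim N$.

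This subblock has $\gtrsim N$ visits to $i$. Since $\theta_z\le2\epsilon^{5/8}$ on $J$, it has $\lesssim N\epsilon^{5/8}$ uses of $z$. Cut $J'$ at these uses. On a piece with $\nu$ visits, the successive values of $W$ are monotone with gaps at least $B^{-1/2}$. Their squares thus sum to at least $(\nu^3-\nu)/(12B)$. By convexity of $\nu^3$, we get $\sum_JW^2\gtrsim\epsilon^{-5/4}$. Hence $\sqrt\epsilon\langle W^2\rangle\gtrsim\epsilon^{-1/12}$, which dominates the other terms of (12).

(c) By (6), $d_z-Y_zD\lesssim\vartheta$. The summand is therefore $16\Phi D^2+o(1)$, where $\Phi=(R-1)(R'-1)$ and primes refer to $z'$. The total variation of $\Phi$ is $\lesssim B(\vartheta+\vartheta')$. So Lemma 1(d) shows that the average is $16\sigma^2\langle\Phi\rangle+o(1)$.

If $z=z'$, then $\langle\Phi\rangle=1+o(1)$. If $z\ne z'$, the two counters are never reset together, even when $i=i'$. Thus
$$\mathbb E_n[\Phi_n-\Phi_{n-1}]=-\bigl(\vartheta\mathbf 1_{\{X_n=i\}}+\vartheta'\mathbf 1_{\{X_n=i'\}}\bigr)\Phi_{n-1}+(\vartheta+\vartheta')\,\tilde O(\chi+\chi').$$
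The conditional variance is $\tilde O(\vartheta+\vartheta')$. The argument in (a), now dividing by $B(\vartheta+\vartheta')$, gives $\langle\Phi\rangle=o(1)$. ∎

### 6.2 Escape from Suboptimal Policies

**Lemma 9.** *If $z$ is rare for $v$ and $g_z(v)<0$, then a quiet interval at $v$ has length at most $L_z+2\epsilon^{-6/5}$.*

**Proof.** Otherwise, by (W1), $z$ is settled for $\epsilon^{-6/5}$ steps. Lemma 8 gives $V_z\ge k$ on each of their blocks. Sum (10) and use Lemma 2(a). Then $\hat y_z$ increases by at least $k\epsilon^{-1/5}-\tilde O(\epsilon^{-1/10})$. This contradicts $|\hat y_z|\le2\epsilon^{-1/10}$. ∎

**Proof of Theorem 1.** Assume $T_0\le T$. By (1), every $v\ne v^*$ has a rare pair with $g_z(v)<0$. By Lemmas 5 and 9, a quiet interval at $v^*$ starts by time $K\Lambda\epsilon^{-2/3}+\tilde O(\epsilon^{-11/9})$ and extends beyond $T$. Since $11/9<5/4$, the theorem follows. By (W1), for $K_0$ large enough all pairs are also settled by time $T_0$. ∎

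**Proof of Theorem 3.** Enlarge the horizon so that $T>L_z$. Let $v'\ne v$ be a deterministic policy that does not use $z$. The MDP with $z$ removed has a unique optimum, so $C(v)<C(v')$. By (1), $g_{z'}(v')<0$ for some $z'\ne z$. By Lemma 9, quiet intervals at $v'$ have length $\tilde O(\epsilon^{-11/9})$. A quiet interval at a policy that does use $z$ meets a wait of $z$ in at most $\ell^K$ steps.

Lemmas 5 and 7 therefore give, for all $n$ up to and including the first use of $z$,
$$\log|p_z(n)|=-\Lambda_z/2+(\gamma_i(v)+o(1))\,\epsilon^{2/3}n+\tilde O(\epsilon^{-5/9}).$$
At that use the left side lies in $[-\ell^2,\log2]$. Since $3/5>5/9$, the claim follows. ∎

### 6.3 The Limit Law and Tracking

**Proof of Theorem 2.** *Step 1: a stationarity relation.* Divide $I$ into blocks of length $B$. The leftover steps are negligible, also for the mean of $y$, because $y_z\le\epsilon^{-1/10}$. By (11), it suffices to study the empirical law $Q_\epsilon$ of $y$ at the starts of the blocks.

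We use smooth test functions of two kinds:

- products $\prod_zf_z(y_z)$ in which each $f_z'$ is compactly supported in $(0,\infty)$;
- functions of one coordinate whose second derivative is compactly supported in $(0,\infty)$.

Wherever $\partial_z\partial_{z'}f(\hat y)\ne0$, both $z$ and $z'$ are in case (a) of Lemma 8, and $V_z,V_{z'}$ are bounded. Hence
$$\Delta_Jf(\hat y)=\sum_z\partial_zf\,(tV_z+M_z)+\frac12\sum_{z,z'}\partial_z\partial_{z'}f\,M_zM_{z'}+\tilde O(\epsilon^{1/2}).$$

Expand $M_zM_{z'}$. Its diagonal part is given by Lemma 8(c). The rest is a sum of martingale differences, each being an increment of one factor times a partial sum of the other, and these partial sums are $o(1)$. By Lemma 1(a), all martingale terms together sum over $I$ to $\tilde O((\epsilon|I|)^{1/2})$. Also $\Delta_If=O(\epsilon^{-1/10})$. Dividing by $\epsilon|I|\ge\epsilon^{-1/5}$ gives
$$\operatorname*{average}_{J}\;\sum_z\bigl[V_z\,\partial_zf(\hat y)+8\sigma^2\partial_z^2f(\hat y)\bigr]\longrightarrow0.\tag{13}$$
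Countably many test functions suffice below. By a diagonal argument, (13) holds for all of them on events whose probability tends to one. We work on these events.

*Step 2: no mass escapes.* Take $f'$ increasing from $0$ at $r$ to $1$ at $2r$, with $f''\le K/r$. For large $r$, Lemma 8 gives $V_z\le-2g_zy_z$ wherever $f'(\hat y_z)\ne0$. So (13) gives
$$\int y_z\mathbf 1_{\{y_z\ge3r\}}\,dQ_\epsilon\le K/r+o(1).$$
Thus $y_z$ is uniformly integrable as $\epsilon\to0$.

Next take $f=y_z$. Since $V_z\ge\min(4\sigma^2/y_z,\epsilon^{-1/13})-Ky_z$, we obtain $Q_\epsilon(y_z\le r)\le Kr+o(1)$ for every $r>0$. So every limit point $Q$ is a probability measure on the open orthant.

*Step 3: identification.* By (13) and Lemma 8(a), $\int\mathcal Lf\,dQ=0$ for the product test functions, where
$$\mathcal L=\sum_z\Bigl[8\sigma^2\Bigl(\partial_z^2+\frac1{y_z}\partial_z\Bigr)-4g_zy_z\partial_z\Bigr].$$
In the variables $s_z=g_zy_z^2/(4\sigma^2)$ this reads
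$$\mathcal L=\sum_z8g_z\bigl[s_z\partial_{s_z}^2+(1-s_z)\partial_{s_z}\bigr].$$
For one coordinate the relation says that $\int e^s(se^{-s}\varphi)'\,dQ=0$ for all $\varphi\in C_c^\infty(0,\infty)$. So each $s_z$ is standard exponential.

The relation now extends to monomials in $s$. To see this, cut off the derivative of each factor smoothly on $[r,2r]$ and on $[1/r,2/r]$. The functions $\mathcal Lf$ are then bounded by a fixed polynomial, and dominated convergence applies as $r\to0$. Thus the mixed moments $m(j)=\int\prod_zs_z^{j_z}\,dQ$ satisfy
$$\sum_zg_zj_z\bigl[j_z\,m(j-\mathbf e_z)-m(j)\bigr]=0,$$
where $\mathbf e_z$ is a unit vector. By induction $m(j)=\prod_zj_z!$. These moments determine the law, so the $s_z$ are independent. This is the stated limit.

*Step 4: the cost.* By Lemma 1(d), the averages of $c_n$ and of $C(\theta(n))$ over $I$ differ by $\tilde O(\epsilon^{3/5})$. Also
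$$C(\theta(n))-C(v^*)=\sqrt\epsilon\sum_zg_zy_z+O(\epsilon^{4/5}).$$
By uniform integrability, the mean of $y_z$ tends to $\sigma\sqrt{\pi/g_z}$. ∎

**Proof of Corollary 1.** At time $n_0$ we have $|W_z|\le w$, and all pairs are settled. Lemma 7(a) gives $\log|p_z|=\tilde O(1)$. Redefining $x$ with the new function $h$ changes $p_z$ by $O(\epsilon^{1/3}|p_z|)$.

The proofs used the initial values of $W$ and $\lambda$ in only two places. The first is the start of the proof of Lemma 3, which remains valid if $\tau$ is defined with $2w$ in place of $w$. The second is the initial bound on $|p_z|$ behind (W1), which now holds with $\Lambda_z$ replaced by $\tilde O(1)$. ∎

## 7. Conclusions and Extensions

The pile-up of frozen phantoms near the boundary acts as an exploration mechanism. It raises the probability of an unused action at the rate $2\gamma_0(2\mu_i\sigma\epsilon)^{2/3}$, drives the algorithm away from every suboptimal deterministic policy, and costs $\sigma\sqrt{\pi\epsilon}\sum_z\sqrt{g_z}$ per step at the optimum.

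The results are asymptotic in $\epsilon$ and cover horizons of any polynomial length. The exponent $8/9$ for the baseline was chosen to simplify the estimates, and we do not expect the term $\epsilon^{-5/4}$ in $T_0$ to be sharp. We have not analysed the batch implementation of [1], or its one-sided phantoms for three or more actions. The constrained problem also remains open. There the multipliers would enter the random potential.

## References

1. V. Krishnamurthy and F. J. Vázquez Abad. Real-time reinforcement learning of constrained Markov decision processes with weak derivatives. arXiv:1110.4946.
2. Y.-C. Ho and X.-R. Cao. *Perturbation Analysis of Discrete Event Dynamic Systems*. Kluwer, 1991.
3. P. Marbach and J. N. Tsitsiklis. Simulation-based optimization of Markov reward processes. *IEEE Trans. Automat. Control* 46, 2001.
4. S. Bhatt, A. Koppel and V. Krishnamurthy. Policy gradient using weak derivatives for reinforcement learning. arXiv:2004.04843.
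5. J. Liu, J. Chen and K. Wei. On the linear convergence of policy gradient under Hadamard parameterization. arXiv:2305.19575.
6. N. Kumar et al. On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806.
7. J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári and D. Schuurmans. Stochastic gradient succeeds for bandits. *ICML*, 2023.
8. S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári and J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.
9. J. Lee, E. K. Ryu and V. Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.
10. S. Ganesh, W. U. Mondal and V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. *AISTATS*, 2025.
11. S. Garg, S. Tosatto, Y. Pan, M. White and A. R. Mahmood. An alternate policy gradient estimator for softmax policies. *AISTATS*, 2022.
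12. B. Derrida and E. Gardner. Lyapounov exponent of the one dimensional Anderson model: weak disorder expansions. *J. Physique* 45, 1984.
13. M. Pinsky and V. Wihstutz. Lyapunov exponents of nilpotent Itô systems. *Stochastics* 25, 1988.
14. R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
15. H. J. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.
16. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

## Appendix: Proof of Lemma 6

Rescaling $p_2$ by $(\sigma^2/2\mu)^{1/3}$ reduces the claim to the case $2\mu=\sigma=1$. For $p_1\ne0$ put
$$\Psi(p)=\log|p_1|+\int_0^{p_2/p_1}f(s)\,ds.$$
The required equation becomes $\frac12f'-s^2f+s=\gamma_0$. It is solved by
$$f(s)=2\int_s^\infty(t-\gamma_0)e^{-\frac23(t^3-s^3)}\,dt=2\int_0^\infty(s+t-\gamma_0)\,e^{-2t(s+t/2)^2-t^3/6}\,dt.$$
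It remains to show that $\Psi$ extends smoothly across $p_1=0$.

A change of variable gives $f(1/r)=r\varphi(r)$, where
$$\varphi(r)=2\int_0^\infty(1-\gamma_0r+r^3t)\,e^{-2t(1+r^3t+r^6t^2/3)}\,dt.$$
Since $1+a+a^2/3\ge1/4$ for all real $a$, the function $\varphi$ is smooth on $\mathbb R$, and $\varphi(0)=1$. As a function of $r=p_1/p_2$, the difference $\Psi-\log|p_2|$ therefore has the smooth derivative $(1-\varphi(r))/r$. Its jump at $r=0$ is $\lim_{L\to\infty}\int_{-L}^Lf$.

To compute this limit, write $s+t-\gamma_0=(s+t/2)+(t/2-\gamma_0)$. By oddness, the first part contributes
$$2\int_0^\infty e^{-t^3/6}\int_{L-t/2}^{L+t/2}a\,e^{-2ta^2}\,da\,dt.$$
The inner integral is at most $\sqrt t$ in modulus and tends to zero, so this contribution vanishes in the limit. The second part tends to
$$\sqrt{2\pi}\int_0^\infty\Bigl(\frac t2-\gamma_0\Bigr)t^{-1/2}e^{-t^3/6}\,dt.$$
Since $\int_0^\infty t^{a-1}e^{-t^3/6}\,dt=\frac13\,6^{a/3}\,\Gamma(a/3)$, this is zero exactly when $\gamma_0=6^{1/3}\sqrt\pi/(2\Gamma(1/6))$. So $\Psi$ is smooth, and the equation holds on $p_1=0$ by continuity. ∎
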